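# Bias and variance via two jitters: a short proof for smoothly jittered resampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

The case for jittering the output of sampling importance resampling (SIR) rests on a bias and variance expansion due to Flury and Shephard (2009). We give a short proof, in any dimension, for the linearised error which they analyse. It assumes square integrable weights and two local derivatives. Their fourth order bias remainder follows given four derivatives and a fourth moment for the jitter, and can fail if either condition is dropped. One further identity handles the random denominator, which their proof discards. The denominator adds a term to the bias, but their formula for the gain from jittering survives if the weights have a third moment.

**Keywords:** Jittering, kernel distribution function estimator, particle filter, self-normalised importance sampling

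## 1 Introduction

Resampling duplicates particles, and a common remedy, going back to Gordon, Salmond, and Smith (1993), is to perturb the copies. Flury and Shephard (2009), henceforth FS, choose the size of the perturbation by viewing jittered SIR as an estimator of the posterior distribution function. Their main result, Proposition 2 of their paper, expands its bias and variance. It leads to bandwidths of order $n^{-1/3}$ for $n$ particles, whatever the dimension.

Here we prove the expansion by conditioning and a single form of Taylor's theorem. Like FS, we first treat the linearised error, assuming square integrable weights and two derivatives. We then restore the random denominator. Read literally, the statement in FS is not true in general. Its fourth order remainder can fail without more regularity, and it omits the effect of the denominator. We give sufficient conditions for each of its formulae, and show that the added conditions cannot simply be deleted.

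For equally weighted data the expansion is classical. See Azzalini (1981) and Jones (1990), and in several dimensions Duong (2016) and, for Poisson smoothing, Lyu, Ouimet, and Feng (2026). The closest work to ours is Chacón, Monfort, and Tenreiro (2014, equation (2)). Building on Chacón and Rodríguez-Casal (2010), they write the univariate, unweighted variance using the maximum of two kernel variables. Pairs of kernel draws also appear in Lafaye de Micheaux and Ouimet (2021). We borrow this device.

We also borrow from importance sampling. Controlling a random denominator through the boundedness of a weighted average is a standard idea, which underlies Theorem 2.1 of Agapiou, Papaspiliopoulos, Sanz-Alonso, and Stuart (2017). The form of the resulting bias is well known. Deligiannidis, Jacob, Khribch, and Wang (2026, Theorem 2.1) prove it for a fixed, possibly unbounded, test function under conditions which include an inverse moment of the weights. None of these results is used in our proofs.

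Section 2 sets out the problem and Section 3 states the results. Section 4 gives counterexamples, Section 5 compares the proof with earlier ones and Section 6 concludes. The proofs are in the Appendix.

## 2 Jittered resampling

### 2.1 The estimator

Fix the data $y$ and a point $\alpha\in\mathbb R^p$. Let $X,X_1,\dots,X_n$ be i.i.d. draws from the prior and put $w=f(y|X)/f(y)$, so that $\mathrm E[w]=1$. Define

$$F(s)=\mathrm E[w\,I(X\le s)],\qquad R(s)=\mathrm E[w^2I(X\le s)],\qquad \rho=\mathrm E[w^2].$$

In the notation of FS these are $F(s|y)$, $R(s|y)$ and $R(\infty|y)$. When no argument is shown, $F$, $R$ and their derivatives are evaluated at $\alpha$. Inequalities, products and maxima of vectors are taken coordinatewise, and $|t|=\max_j|t_j|$.

The jitter $\epsilon$ is independent of the particles. Its coordinates are i.i.d. with a symmetric density $g_1$, distribution function $G_1$ and unit variance. For non-random bandwidths $h=(h_1,\dots,h_p)\ge0$ put

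$$K=\Pr(X+h\epsilon\le\alpha\mid X).$$

For positive bandwidths this is the usual product of integrated kernels. Writing $w_i,K_i$ for the values at $X_i$, the estimator and its scaled error are

$$\widehat F=\frac{\sum_i w_iK_i}{\sum_i w_i},\qquad \widehat u=\sqrt n\,(\widehat F-F).$$

We set $\widehat F=0$ if all the weights vanish. The choice $h=0$ gives ordinary SIR, whose scaled error we write as $u_n$.

**Assumption 1** *$\rho<\infty$, and $F$ and $R$ are twice continuously differentiable near $\alpha$.*

This asks no more than FS do. They assume $\rho<\infty$, and apply to both $F$ and $R$ an auxiliary result which assumes two continuous derivatives. The next condition is used only to sharpen the bias remainder.

**Assumption 2** *$F$ is four times continuously differentiable near $\alpha$, and $\mathrm E[\epsilon_1^4]<\infty$.*

### 2.2 The expansion

Let $a_0=2\mathrm E[\epsilon_1G_1(\epsilon_1)]$ and

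$$b=\frac12\sum_{j=1}^p h_j^2\,\partial_j^2F,\qquad \gamma=a_0\sum_{j=1}^p h_j\,\partial_jR,\qquad V=(1-2F)R+F^2\rho .$$

Proposition 2 of FS states that

$$\mathrm E[\widehat u]=\sqrt n\,b+\sqrt n\,O(|h|^4),\tag{1}$$

$$\mathrm{Var}(\widehat u)=V-\gamma+O(|h|^2)+n\,O(|h|^4).\tag{2}$$

Their proof starts by dropping a factor $1+O_p(n^{-1/2})$. The moments they compute are therefore those of the linearised error

$$\widetilde u=\frac1{\sqrt n}\sum_{i=1}^n w_i(K_i-F).$$

## 3 Bias and variance

### 3.1 The effect of jittering

We begin with the FS result in the sense in which they derive it. The idea is that $K$ is the chance that one jittered copy of a particle lies below $\alpha$, while $K^2$ is the chance that two copies do. Squaring thus replaces the jitter, which has mean zero, by the maximum of two jitters, which has mean $a_0$ in each coordinate.

**Proposition 1** *Under Assumption 1, as $|h|\to0$,*

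$$\mathrm E[\widetilde u]=\sqrt n\,\{b+o(|h|^2)\},\qquad \mathrm{Var}(\widetilde u)=V-\gamma+O(|h|^2),$$

*where the $o$ and $O$ terms do not depend on $n$. If Assumption 2 also holds, then $o(|h|^2)$ can be replaced by $O(|h|^4)$, so $\widetilde u$ satisfies (1) and (2).*

**Proof.** See Appendix A.1.

The term $nO(|h|^4)$ in (2) turns out to be unnecessary. This matters, since for bandwidths of order $n^{-1/3}$ it could be as large as the variance reduction $\gamma$.

### 3.2 The effect of normalising

We now turn to the estimator itself.

**Proposition 2** *Under Assumption 1, as $n\to\infty$ and $|h|\to0$ at any relative rate,*

$$\mathrm E[\widehat u]=\mathrm E[\widetilde u]+\frac{F\rho-R+o(1)}{\sqrt n},\qquad \mathrm{Var}(\widehat u)=V-\gamma+O(|h|^2)+\eta_n,$$

*where $\eta_n\to0$. If $\mathrm E[w^3]<\infty$, then $\eta_n=O(n^{-1/2})$.*

**Proof.** See Appendix A.2.

Comparing remainders tells us when the literal statements hold. Under Assumptions 1 and 2:

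1. If $\liminf n|h|^4>0$, both new terms are absorbed, so (1) and (2) hold for $\widehat u$ as written.
2. If $\liminf n|h|^4=0$ and $R\ne F\rho$, then (1) is false, because the new bias term is not $\sqrt n\,O(|h|^4)$.
3. If $\mathrm E[w^3]<\infty$, then (2) holds for $\widehat u$ whenever $\liminf n^{3/8}|h|>0$. This includes bandwidths of order $n^{-1/3}$.

The third moment condition holds for every bounded likelihood.

### 3.3 The gain over SIR

The extra bias is too small to affect the comparison of mean squared errors for which FS use their result.

**Corollary 1** *Suppose Assumption 1 holds, $\mathrm E[w^3]<\infty$ and $h_j=c_jn^{-1/3}$ with fixed $c_j\ge0$. Then*

$$\mathrm E[u_n^2]-\mathrm E[\widehat u^2]=n^{-1/3}\left[a_0\sum_{j=1}^pc_j\,\partial_jR-\frac14\Big\{\sum_{j=1}^pc_j^2\,\partial_j^2F\Big\}^2\right]+o(n^{-1/3}).$$

**Proof.** Propositions 1 and 2 give $\mathrm E[\widehat u]=\sqrt n\,b+o(n^{-1/6})$ and $\mathrm{Var}(\widehat u)=V-\gamma+O(n^{-1/2})$. Hence $\mathrm E[\widehat u^2]=V-\gamma+nb^2+o(n^{-1/3})$. With $h=0$ they give $\mathrm E[u_n^2]=V+O(n^{-1/2})$. Now subtract. □

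## 4 Illustrations

### 4.1 The fourth order remainder

Neither half of Assumption 2 can simply be deleted. In both examples $p=1$ and the likelihood is flat, so $\widehat u=\widetilde u$ and $\mathrm E[\widehat u]/\sqrt n=\mathrm E[F(\alpha-h\epsilon)]-F$. In both we have $b=0$.

**Example 1** Take $\alpha=0$, uniform jitter and a twice continuously differentiable distribution function with $F(t)=\frac12+t+|t|^3$ near zero. For small $h$ we have $\mathrm E[\widehat u]=\sqrt n\,h^3\mathrm E|\epsilon|^3$, so (1) fails.

**Example 2** Take $\alpha=-1$ and a smooth, even prior density which is non-increasing on $[0,\infty)$ and constant on $[-2,2]$. On $t\ge0$ the function

$$\psi(t)=\tfrac12\{F(\alpha+t)+F(\alpha-t)\}-F$$

is non-decreasing, starts at zero and tends to $\frac12-F>0$. Let $g_1(t)=2/\{\pi(1+t^2)^2\}$, which has unit variance. For some constants $c,C>0$,

$$\mathrm E[\widehat u]/\sqrt n=\mathrm E[\psi(h|\epsilon|)]\ge c\Pr(|\epsilon|>C/h).$$

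The right hand side is of exact order $h^3$, so (1) fails again.

### 4.2 Heavy tailed weights

At the bandwidth rate recommended by FS, the condition $\rho<\infty$ is not enough to make (2) true for $\widehat u$, however smooth the model.

**Example 3** Let $X\sim N(0,1)$ and $y|X\sim N(0,e^{-4X^2/9})$, and observe $y=0$. Then $w=(\sqrt5/3)e^{2X^2/9}$. Take $\alpha=0$, uniform jitter and $h=n^{-1/3}$. Assumptions 1 and 2 hold, but Appendix A.3 shows that

$$\mathrm{Var}(\widehat u)\le V-\gamma-n^{-1/4+o(1)},$$

whereas (2) allows an error of only $O(n^{-1/3})$.

## 5 Further remarks

### 5.1 What has been simplified

The only earlier derivation of the weighted expansion that we know of is that of FS. It sets up an integral formula for absolutely continuous functions of $p$ variables and takes the $p$-th order mixed derivative of the squared integrated kernel. It then expands two kernel integrals separately, using the product form of the kernel to cancel factors of $2^p$. In Appendix A.1 the multivariate kernel is never differentiated. All three moments come from one conditioning step and one Taylor rule, which also controls the remainders.

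The unweighted formula of Chacón, Monfort, and Tenreiro (2014) is obtained by integrating the covariance of the empirical process against two kernels. We apply the maximum to a single particle instead. No covariance function is needed, and the weights enter by multiplication.

For the denominator, we never expand the reciprocal of the average weight. This is why Appendix A.2 needs no inverse moments and no separate treatment of the event that the denominator is small.

### 5.2 Dependent jitter

The proofs never use independence of the coordinates of $\epsilon$. Propositions 1 and 2 hold unchanged if $\epsilon$ has the same law as $-\epsilon$, identity covariance matrix and marginal densities $g_1$.

## 6 Conclusion

Under local smoothness and square integrable weights, the variance reduction from jittering comes from the positive mean of the larger of two jitters. This gives a short proof of the FS expansion for the linearised error. With a third moment for the weights, their mean squared error comparison also holds for the estimator itself. Our results concern one resampling step at a fixed point, and do not cover estimated bandwidths or the accumulation of error through time.

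## A Appendix

### A.1 Proof of Proposition 1

Let $\epsilon'$ be a further independent copy of $\epsilon$ and put $M=\max(\epsilon,\epsilon')$. Each $M_j$ has distribution function $G_1^2$, so it has mean $a_0$ and a finite variance. Both $X+h\epsilon\le\alpha$ and $X+h\epsilon'\le\alpha$ hold exactly when $X+hM\le\alpha$. Therefore

$$K=\Pr(X\le\alpha-h\epsilon\mid X),\qquad K^2=\Pr(X\le\alpha-hM\mid X).$$

Multiplying by $w$ or $w^2$, and averaging over $X$ first, gives

$$m:=\mathrm E[wK]=\mathrm E[F(\alpha-h\epsilon)],\quad \mathrm E[w^2K]=\mathrm E[R(\alpha-h\epsilon)],\quad \mathrm E[w^2K^2]=\mathrm E[R(\alpha-hM)].\tag{3}$$

We may Taylor expand inside these expectations. Indeed, let $\Phi$ be bounded and $k$ times continuously differentiable near $\alpha$, and let $P$ be the Taylor polynomial of degree $k$ of $t\mapsto\Phi(\alpha+t)$. Then $\{\Phi(\alpha+t)-P(t)\}/|t|^k$ is bounded over all $t\neq0$ and tends to zero with $t$. So if $\mathrm E|\xi|^k<\infty$, dominated convergence gives

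$$\mathrm E[\Phi(\alpha-h\xi)]=\mathrm E[P(-h\xi)]+o(|h|^k).\tag{4}$$

Apply (4) with $k=2$ to (3). As $\mathrm E[\epsilon_j]=0$, $\mathrm E[\epsilon_j\epsilon_l]=1_{j=l}$ and $\mathrm E[M_j]=a_0$,

$$m=F+b+o(|h|^2),\qquad \mathrm E[w^2K]=R+O(|h|^2),\qquad \mathrm E[w^2K^2]=R-\gamma+O(|h|^2).\tag{5}$$

Under Assumption 2 we can take $k=4$ for $m$. The cubic terms have mean zero by symmetry, so $m=F+b+O(|h|^4)$.

For any number $\theta=F+O(|h|^2)$, expanding the square and using (5) gives

$$\mathrm E[w^2(K-\theta)^2]=R-\gamma-2FR+F^2\rho+O(|h|^2)=V-\gamma+O(|h|^2).\tag{6}$$

Finally, $\widetilde u$ has mean $\sqrt n\,(m-F)$ and variance $\mathrm E[w^2(K-F)^2]-(m-F)^2$, so the result follows from (5) and (6). □

### A.2 Proof of Proposition 2

We use two standard facts about a sum $T_n=n^{-1/2}\sum_{i=1}^n\xi_i$ of centred i.i.d. variables.

(a) If the law of $\xi_1$ is fixed and has a finite variance, then $T_n^2$ is uniformly integrable. This follows from the central limit theorem, as $\mathrm E[T_n^2]$ equals the second moment of the limit (Billingsley (1999, Theorem 3.6)).

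(b) $\mathrm E|T_n|^3\le C\,\mathrm E|\xi_1|^3$ for a universal constant $C$ (Marcinkiewicz and Zygmund (1937)).

Put $D=\widehat F-m$ and $U=\sqrt n\,D$, so that $\widehat u=\mathrm E[\widetilde u]+U$. Both $\widehat F$ and $m$ lie in $[0,1]$, so $|D|\le1$. Define the centred sums

$$Z=\frac1{\sqrt n}\sum_{i=1}^nw_i(K_i-m),\qquad S=\frac1{\sqrt n}\sum_{i=1}^n(1-w_i),$$

whose variances are at most $\rho$. Clearing the denominator of $\widehat F$ gives

$$U=Z+SD,\tag{7}$$

which also holds when all the weights vanish. Thus $|U|\le A:=|Z|+|S|$, so $\mathrm E|D|=O(n^{-1/2})$. As $D$ is bounded and tends to zero in probability, (a) gives $\mathrm E[S^2|D|]\to0$.

For the mean, use (7) twice and then (5):

$$\sqrt n\,\mathrm E[U]=\mathrm E[SU]=\mathrm E[SZ]+\mathrm E[S^2D]=m\rho-\mathrm E[w^2K]+o(1)=F\rho-R+o(1).$$

For the variance, (6) with $\theta=m$ gives $\mathrm E[Z^2]=V-\gamma+O(|h|^2)$. Let $\eta_n=\mathrm{Var}(U)-\mathrm E[Z^2]$. By (7), $U^2-Z^2=SD(U+Z)$, and we have just seen that $(\mathrm E[U])^2=O(n^{-1})$. Hence

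$$|\eta_n|\le2\,\mathrm E[A|SD|]+O(n^{-1}).$$

This tends to zero by the Cauchy–Schwarz inequality, since $\mathrm E[A^2]\le4\rho$ and $\mathrm E[S^2D^2]\to0$. Also $A|SD|\le A^3/\sqrt n$. If $\mathrm E[w^3]<\infty$, then (b) bounds $\mathrm E[A^3]$ uniformly in $n$ and $h$, so $\eta_n=O(n^{-1/2})$. □

### A.3 Details of Example 3

We use the Efron–Stein inequality (Boucheron, Lugosi, and Massart (2013, Theorem 3.1)). If $T,T_1,\dots,T_n$ are square integrable functions of independent $X_1,\dots,X_n$, and $T_i$ does not depend on $X_i$, then $\mathrm{Var}(T)\le\sum_i\mathrm E[(T-T_i)^2]$.

Take $n\ge2$ and let $D'$ be $D$ computed without the first particle. Put $W=\sum_{i\ge2}w_i$ and $B=\max(1,n/W)$. Then

$$n|D-D'|=\frac{nw_1}{w_1+W}\,|K_1-m-D'|\le\min(w_1,n)\,B\,|K_1-m-D'|.$$

Since $w>1/2$, we have $B\le4$ and $\mathrm E[B-1]\le4\,\mathrm E|1-W/n|=O(n^{-1/2})$. As in Appendix A.2, $|D'|\le1$ and $\mathrm E|D'|=O(n^{-1/2})$. The pair $(B,D')$ is independent of $X_1$, so

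$$\mathrm{Var}(\widehat u)\le n^2\,\mathrm E[(D-D')^2]\le\mathrm E[\min(w,n)^2(K-m)^2]+O(n^{-1/2}).$$

By symmetry $m=1/2$. For large $n$ we have $K\in\{0,1\}$ on $\{w>n\}$, because the jitter is bounded. So (6) gives

$$\mathrm{Var}(\widehat u)\le V-\gamma-\tfrac14\mathrm E[(w^2-n^2)_+]+O(n^{-1/2}).$$

The Gaussian tail gives $\Pr(w>t)=t^{-9/4+o(1)}$. Hence $\mathrm E[(w^2-n^2)_+]\ge3n^2\Pr(w>2n)=n^{-1/4+o(1)}$, as required. □
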